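# On the Width of Bi-Lipschitz WL-Equivalent Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sverdlov, Davidson, Dym and Amir constructed a message passing neural network (MPNN) that is bi-Lipschitz with respect to the standard Weisfeiler–Leman (WL) metrics. For graphs with at most $N$ nodes and $d$-dimensional real features, each node stores $2Nd+2$ numbers, which is the order needed to encode one neighborhood injectively. We show that the optimal width is $\Theta(d\sqrt N)$. Below width $d(\sqrt{N/2}-3/2)$, every MPNN with Lipschitz layers and readout has infinite distortion, whatever its depth. Conversely, a polynomial-size network built from sorting and ReLU is bi-Lipschitz at width $O(d\sqrt N)$. We also identify the assumptions behind the square root. Piecewise-linear networks with affine updates need width $\Omega(dN)$, while width $O(d)$ suffices if the graphs are connected, or if only separation is required.

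## 1 Introduction

An MPNN is *WL-equivalent* if it separates the same pairs of graphs as the WL test, which is the most an MPNN can do [7, 8]. It is *bi-Lipschitz* if it also preserves a WL metric up to constant factors. FSW-GNN [2], presented in Chapter 6 of Sverdlov's thesis [1], has both properties at width $2Nd+2$. The thesis leaves open how the distortion depends on the width. We address the most basic form of this problem.

**Question.** What is the smallest width at which an MPNN can have finite distortion?

There are good reasons to expect the answer $\Theta(dN)$. A continuous injective aggregator on $N$ vectors needs $Nd$ coordinates [14], and so does a continuous node feature that determines the WL color of its node. However, the readout receives $N$ node features, so the nodes might share the task of describing the graph. The difficulty is that they must divide this task continuously, and symmetric nodes are forced to store the same thing. We show that the resulting saving is a factor of order exactly $\sqrt N$.

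**Contributions.** Our main result is the first row of the following table. The other rows show what happens when one assumption is changed.

| Requirement | Necessary width | Sufficient width |
|---|---|---|
| **Bi-Lipschitz** | $d(\sqrt{N/2}-3/2)$ (Theorem 3.1) | $5d\lceil\sqrt N\rceil+d+2$ (Theorem 3.2) |
| Bi-Lipschitz, piecewise-linear aggregation and affine updates | $\frac d2\lfloor\frac{N-2}4\rfloor$ (Proposition 3.3) | $2Nd+2$ [2] |
| Bi-Lipschitz on connected graphs | $d$ (one-node graphs) | $4d+7$ (Theorem 3.4) |
| WL-equivalent only | $d$ (one-node graphs) | $2d+2$ (Proposition 3.5) |

### 1.1 Related Works

**Width of WL-equivalent MPNNs.** For discrete features, polylogarithmic size suffices with high probability [9], and width one suffices with analytic activations [3, 10]; see also [11]. For real features, injective multiset functions need dimension $\Theta(Nd)$ [3, 5, 12–14]. These lower bounds concern a single aggregation and do not constrain a deep network. The communication bounds of Loukas [15] weaken as the depth grows. To our knowledge, no width sublinear in $N$ was known for bi-Lipschitz MPNNs, and neither was a depth-independent lower bound that grows with $N$.

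**Bi-Lipschitzness.** Sum pooling of differentiable functions is not bi-Lipschitz [3], and standard MPNNs fail to be lower-Lipschitz [6]. Sorting avoids these failures [4, 6, 16]. Our obstruction applies to every Lipschitz aggregator, including sorting.

**Techniques we build on.** From [2] we take the lemma that upgrades piecewise-linear separation to bi-Lipschitzness, and the observation that the required width is governed by the intrinsic dimension of the inputs. Our genericity arguments follow [3, 5], with a count by rank of the kind used in [17]. The hard pairs resemble Ryser's interchanges [18]. Iterated tent maps [19] and computing in a few registers [20] are familiar from the study of deep ReLU networks.

## 2 Problem Setting

**Graphs and WL metrics.** Let $\mathcal G_{\le N}$ be the set of simple graphs with at most $N$ nodes and features $x_v\in\Omega=[1,2]^d$. We write $G\sim G'$ if the WL test does not separate $G$ and $G'$. By *piecewise linear* (PL) we mean continuous with finitely many affine pieces.

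Fix a pseudometric $\rho$ on $\mathcal G_{\le N}$ that vanishes exactly when $G\sim G'$, and is PL in the features once the two underlying graphs are fixed. With $\ell_1$ norms, both metrics studied in [2] have these properties: the doubly stochastic metric, and the Tree Mover's Distance [21] of sufficient depth. The latter requires $0\notin\Omega$, which explains our choice of cube.

**MPNNs and their width.** An MPNN sets $h_v^{(0)}=x_v$ and computes, for $t=1,\dots,T$,
$$q_v^{(t)}=\mathrm{Aggregate}_t\{\!\{h_u^{(t-1)}:u\in\mathcal N_v\}\!\},\qquad h_v^{(t)}=\mathrm{Update}_t\big(h_v^{(t-1)},q_v^{(t)}\big).$$
We call $h_v=h_v^{(T)}$ the *final state* of $v$. The output is $E(G)=\mathrm{Readout}\{\!\{h_v:v\in G\}\!\}$. The *width* is the largest dimension of any $h_v^{(t)}$ or $q_v^{(t)}$. The dimension of the single vector $E(G)$ is not counted. It must be at least $Nd$ [14], and in our constructions it is $2Nd+1$.

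We always assume that the aggregation, update and readout functions are Lipschitz on bounded sets, for each cardinality of their input. If they are all PL, we call the MPNN PL. The MPNN is *bi-Lipschitz* if there are $c,c'>0$ such that
$$c\,\rho(G,G')\le\|E(G)-E(G')\|\le c'\rho(G,G')\qquad\text{for all }G,G'.$$

**Sorting MPNNs.** A *sort aggregator* with direction $\nu$ and weights $w\in\mathbb R^N$ is the map
$$\{\!\{h_1,\dots,h_n\}\!\}\mapsto\sum_{j=1}^n w_j\,\mathrm{sort}\big(\langle\nu,h_1\rangle,\dots,\langle\nu,h_n\rangle\big)_j,$$
with sorting in decreasing order. In a *sorting MPNN*, $q_v^{(t)}$ consists of sort aggregators and the degree of $v$, and the updates are ReLU MLPs. The readout is a Fourier Sliced-Wasserstein (FSW) embedding followed by a linear map. With enough coordinates and generic parameters, the FSW embedding is PL and injective on multisets of size at most $N$ [2, 4]. An FSW-GNN uses this embedding for aggregation as well.

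We will use the following result.

**Lemma 2.1** ([2, Lemma 3.4]). *If two nonnegative PL functions $f,g$ on a compact polytope have the same zeros, then $cg\le f\le c'g$ for some $c,c'>0$.*

Applying it to each pair of underlying graphs shows that every WL-equivalent PL MPNN is bi-Lipschitz.

## 3 Main Contributions

**The lower bound.** The first theorem restricts only the last layer. The depth, the earlier widths and the output dimension are arbitrary.

**Theorem 3.1** (Proof in Appendix A.2). *Suppose an MPNN with final states in $\mathbb R^m$ is bi-Lipschitz on $\mathcal G_{\le N}$. Then*
$$m\ge d\big(\sqrt{N/2}-3/2\big).$$
*It suffices to assume bi-Lipschitzness on disjoint unions of two stars. Bi-Lipschitzness on forests of maximum degree three already forces $m=\Omega(d\sqrt{N/\log N})$.*

By Lemma 2.1, the same bounds hold for PL MPNNs that are merely WL-equivalent.

*Proof idea.* Split a star into a part $A$ of $a$ nodes with well-separated features $X$, and a part $B$ of $b$ leaves with nearly equal features $Y$. The nodes of $B$ are almost symmetric, so together they hold essentially $m$ numbers about $X$. If $ad>m$, they confuse some $X$ with another $X'$. The nodes of $A$ hold $am$ numbers, so if $bd>am$ they confuse some $Y$ with another $Y'$. Then no node can tell the two stars $(X,Y),(X',Y')$ from the two stars $(X,Y'),(X',Y)$. This takes $a\approx m/d$ and $b\approx(m/d)^2$ nodes.

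**A matching construction.**

**Theorem 3.2** (Proof in Appendix A.5). *There is a sorting MPNN of width $5d\lceil\sqrt N\rceil+d+2$, with $O(N^{3/2})$ iterations, that is bi-Lipschitz on $\mathcal G_{\le N}$. Its update MLPs have size polynomial in $N$ and $d$, and their hidden layers have width $O(d\sqrt N)$. The same embedding is computed by an FSW-GNN with ReLU updates, at most twice the width, and $O(N^{5/2})$ iterations.*

For the sorting MPNN, the product of width and number of iterations is $O(dN^2)$, as it is in [2].

*Proof idea.* Let $s=\lceil\sqrt N\rceil$. We round the features of each component, in a PL manner, to a family with only $ds$ real parameters. Every node has room to store the rounded component. The rounding error is bounded by a multiple of a scale $\tau$, and the same procedure finds $s$ nodes that differ at scale $\tau$. These nodes can store independent measurements of the error, without creating a discontinuity as $\tau\to0$. With $ds+1$ measurements each, they impose more than $Nd$ constraints.

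**Which assumptions matter.** The guarantee in [2] is stated for linear updates. For that architecture, its width is optimal up to a constant factor.

**Proposition 3.3** (Proof in Appendix A.2). *A WL-equivalent MPNN on $\mathcal G_{\le N}$ with PL aggregation and affine updates has width at least $\frac d2\lfloor\frac{N-2}4\rfloor$.*

The lower bounds use two components that cannot communicate. This is unavoidable.

**Theorem 3.4** (Proof in Appendix A.6). *There is a sorting MPNN of width $4d+7$ and polynomial size that is bi-Lipschitz on the connected graphs in $\mathcal G_{\le N}$.*

Finally, on general graphs the whole factor $\sqrt N$ is the cost of stability.

**Proposition 3.5** (Proof in Appendix A.6). *There is a WL-equivalent MPNN on $\mathcal G_{\le N}$ of width $2d+2$, with sort aggregators and continuous piecewise-polynomial updates.*

## 4 Conclusion

We determined, up to an absolute constant, the width at which an MPNN can be bi-Lipschitz. The leading constant remains open. Our constructions use structured weights and more than $N$ iterations, whereas the guarantee in [2] holds for almost all weights at $N$ iterations. We also give no useful bound on their distortion. It would be interesting to know whether width $O(d\sqrt N)$ is compatible with $O(N)$ iterations, or with polynomial distortion.

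## Appendix A: Proofs

### A.1 Colors and components

The *color* of a node is the sequence of all its WL labels. It determines the node's feature and its final state in any MPNN. Refinement on the union of two graphs in $\mathcal G_{\le N}$ stabilizes within $2N$ rounds, so nodes of different colors have different labels at round $2N$. Let $n_G(\gamma)$ count the nodes of color $\gamma$ in $G$. Then $G\sim G'$ if and only if $n_G=n_{G'}$.

A color $\gamma$ also determines the number $D(\gamma,\gamma')$ of neighbors of each color $\gamma'$. Counting edges in two ways gives
$$n_G(\gamma)D(\gamma,\gamma')=n_G(\gamma')D(\gamma',\gamma).\tag{1}$$
The *type* of a connected graph is the set of its colors. By following edges, we see that two types are equal or disjoint. By (1), connected graphs of the same type and size have the same color counts, and hence the same multiset of features. We write $C_v$ for the component of $v$.

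A *collision* of an MPNN is a pair $G\not\sim G'$ with the same multiset of final states. A node of $G\sqcup G'$ is *unbalanced* if its color $\gamma$ has $n_G(\gamma)\ne n_{G'}(\gamma)$.

**Lemma A.1.** *In a collision, the unbalanced nodes form a nonempty union of components. Every unbalanced node $v$ has an unbalanced partner $v'$ such that $h_{v'}=h_v$ and the types of $C_v$ and $C_{v'}$ differ.*

*Proof.* The nonzero function $\Delta=n_G-n_{G'}$ satisfies (1), so its sign is constant on each type. The sum of $\Delta$ over the colors with final state $h_v$ is zero. One of these colors therefore has the opposite sign to the color of $v$. ∎

### A.2 Lower bounds

All norms in this subsection are $\ell_1$ norms. We use two classical facts, for $n>k$.

- A continuous map from an $n$-dimensional cube to $\mathbb R^k$ has a fiber of positive dimension, and thus an infinite fiber (Hurewicz; [22, Theorem VI 7]).
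- A continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^k$ identifies two antipodal points (Borsuk–Ulam; [23]).

Fix a connected graph $F$ with at most $N/2$ nodes. For featured copies $G=C_1\sqcup C_2$ and $G'=C_1'\sqcup C_2'$ of $F\sqcup F$, put
$$\kappa(G,G')=\min_{\pi\in S_2}\sum_{i=1}^2\mathcal W(C_i,C'_{\pi(i)}),$$
where $\mathcal W$ is the least total distance in a bijection between the two multisets of features. The function $\kappa$ is PL. If $G\sim G'$, the two graphs have equally many components of each type, so $\kappa(G,G')=0$. Lemma 2.1, applied to $\rho$ and $\rho+\kappa$, gives $c_F>0$ with
$$\rho\ge c_F\,\kappa.\tag{2}$$

**Lemma A.2.** *Partition the nodes of $F$ into sets $A,B$ of sizes $a,b\ge1$. Suppose that the automorphisms of $F$ fixing $A$ pointwise have $k$ orbits on $B$. If an MPNN with final states in $\mathbb R^m$ is bi-Lipschitz on the featured copies of $F\sqcup F$, then*
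$$m\ge d\min\{a/k,\;b/a\}.$$

*Proof.* Suppose that $ad>km$ and $bd>am$. Let $F(X,Y)$ carry the features $X\in\Omega^a$ on $A$ and $Y\in\Omega^b$ on $B$. Write its final states as
$$H(X,Y)=\big(P(X,Y),Q(X,Y)\big)\in\mathbb R^{am}\times\mathbb R^{bm}.$$
Let $L$ be a Lipschitz constant of $H$.

*Step 1: many inputs look alike to $B$.* Choose disjoint closed $d$-dimensional cubes $\Omega_1,\dots,\Omega_a\subset\Omega$, and an interior point $y$ of $\Omega$ outside them. Put $Y_0=(y,\dots,y)$. By equivariance, $Q(X,Y_0)$ is constant on each orbit, so it lies in a fixed space of dimension $km<ad$. Hence $Q(\cdot,Y_0)$ is constant on an infinite set $\mathcal X\subset\prod_i\Omega_i$.

*Step 2: two of them also respond alike to perturbations of $Y_0$.* Let $\Sigma$ be the unit sphere of $(\mathbb R^d)^b$. Fix $Z\in(\mathbb R^d)^b$ whose $b$ entries are at distance at least $4$ from each other. For small $\varepsilon>0$ define
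$$g_{X,\varepsilon}(W)=\frac{H\big(X,Y_0+\varepsilon(Z+W)\big)-H(X,Y_0)}{\varepsilon},\qquad W\in\Sigma.$$
All these functions are $L$-Lipschitz and bounded by $L(\|Z\|+1)$. Fix $\delta>0$. By Arzelà–Ascoli there is a number $K$, independent of $\varepsilon$, such that among any $K$ such functions two are uniformly $\delta$-close.

Choose $K$ distinct points of $\mathcal X$. Then choose $\varepsilon$ so small that:

- these points are at least $2\varepsilon$ apart, and so are the cubes $\Omega_i$;
- for every $W\in\Sigma$, the entries of $Y_0+\varepsilon(Z+W)$ lie in $\Omega$, at distance at least $2\varepsilon$ from the cubes.

Two of the chosen points, $X\ne X'$, satisfy
$$\sup_{W\in\Sigma}\|g_{X,\varepsilon}(W)-g_{X',\varepsilon}(W)\|\le\delta.\tag{3}$$

*Step 3: two perturbations look alike to $A$.* Since $bd>am$, there is $W\in\Sigma$ such that $Y_\pm=Y_0+\varepsilon(Z\pm W)$ satisfy $P(X,Y_+)=P(X,Y_-)$. Using (3) and $Q(X,Y_0)=Q(X',Y_0)$, we get
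$$\|P(X',Y_+)-P(X',Y_-)\|\le2\delta\varepsilon,\qquad\|Q(X,Y_\pm)-Q(X',Y_\pm)\|\le\delta\varepsilon.$$

*Step 4: the swap.* Consider
$$G=F(X,Y_+)\sqcup F(X',Y_-),\qquad G'=F(X,Y_-)\sqcup F(X',Y_+).$$
Match each copy of $A$ or $B$ in $G$ to the copy in $G'$ with the same features. The final states differ by at most $4\delta\varepsilon$ in total. Thus $\|E(G)-E(G')\|\le4L'\delta\varepsilon$, where $L'$ is a Lipschitz constant of the readout on the attainable states.

On the other hand, $F(X,Y_+)$ is at $\mathcal W$-distance at least $2\varepsilon$ from both components of $G'$. The identity bijection costs $\|Y_+-Y_-\|=2\varepsilon$ or $\|X-X'\|\ge2\varepsilon$. Any other bijection pairs two different nodes of $F$, whose features are at least $2\varepsilon$ apart by the choice of $Z$ and $\varepsilon$. By (2),
$$\frac{\|E(G)-E(G')\|}{\rho(G,G')}\le\frac{2L'\delta}{c_F}.$$
As $\delta$ was arbitrary, the MPNN is not bi-Lipschitz. ∎

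**Proof of Theorem 3.1.** The bound is trivial for $N<4$. Otherwise, let $a$ be the largest integer with $2a(a+1)\le N$, so that $a\ge\sqrt{N/2}-3/2$. Take a star on $a+a^2$ nodes, and let $B$ consist of $a^2$ leaves. Lemma A.2 with $k=1$ gives $m\ge da$.

For degree three, assume $N\ge8$. Put $k=\lfloor\log_2(N/4)\rfloor$, $b=2^k-1$ and $a=\lfloor\sqrt{bk}\rfloor\le b$. Let $B$ be a complete binary tree with $k$ levels, and join its root to one end of a path $A$ on $a$ nodes. The orbits on $B$ are the levels, and $b/a\ge a/k$. Hence $m\ge da/k=\Omega(d\sqrt{N/\log N})$. ∎

**Proof of Proposition 3.3.** Let $k=\lfloor(N-2)/4\rfloor$, and suppose the final dimension $m$ satisfies $2m<kd$. Take a star $F$ with a fixed feature at the center and two groups of $k$ leaves, with features $X$ and $Y$.

All leaves receive the same aggregated messages. Since the updates are affine, the final state of a leaf $v$ is $Ux_v+g(X,Y)$, where the matrix $U$ is fixed and $g$ does not depend on $v$. Let $\Gamma(X,Y)\in\mathbb R^{2m}$ consist of $g(X,Y)$ and the final state of the center.

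The map $\Gamma$ is PL, so it is affine near some interior point $(X,Y)$ at which all node features are distinct. Since $kd>2m$, both of its partial differentials have a kernel. We can therefore choose $X'\ne X$ and $Y'\ne Y$ arbitrarily close to $X$ and $Y$, with $\Gamma$ constant on $\{X,X'\}\times\{Y,Y'\}$. The graphs $F(X,Y)\sqcup F(X',Y')$ and $F(X,Y')\sqcup F(X',Y)$ have the same multiset of final states. They have $\kappa>0$, so they form a collision. ∎

### A.3 Generic hashing

By a *$D$-parameter family* we mean a countable union of semialgebraic sets of dimension at most $D$. Discrete data, such as the underlying graphs, may vary between these sets. The following is the dimension count of [5], with the codimension recorded.

**Lemma A.3.** *Let $S$ be a semialgebraic set of dimension at most $D$. Let $\mathcal B\subset S\times\mathbb R^n$ be semialgebraic, with all fibers $\mathcal B_\sigma$ of dimension at most $n-k$. If $pk>D$, then for almost every $(\theta_1,\dots,\theta_p)$, no fiber contains all the $\theta_i$.*

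*Proof.* The set $\{(\sigma,\theta_1,\dots,\theta_p):\theta_i\in\mathcal B_\sigma\text{ for all }i\}$ has dimension at most $D+p(n-k)<pn$. Its projection to $\mathbb R^{pn}$ is a null set. ∎

The conclusion holds simultaneously for countably many pairs $(S,\mathcal B)$. Taking the fibers to be orthogonal complements gives:

**Corollary A.4.** *Consider a $D$-parameter family of linearly independent $k$-tuples of vectors. If $pk>D$, then for almost every matrix $\Theta$ with $p$ rows, no tuple in the family is contained in $\ker\Theta$.*

**The readout.** For each upper bound, it suffices to construct semialgebraic layers with no collisions. Apply an injective FSW embedding to the final states. The differences of its outputs over pairs $G\not\sim G'$ form a $2Nd$-parameter family of nonzero vectors. By Corollary A.4, a linear map to $\mathbb R^{2Nd+1}$ keeps them all nonzero. The resulting MPNN is WL-equivalent. If its layers are PL, it is bi-Lipschitz by Lemma 2.1.

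**Hashes.** We call one coordinate of the node state a *register*. The maximum over the neighbors is a sort aggregator, so $N$ iterations replace a nonnegative register by its maximum over the component. We call this *flooding*. Bounded signed values can be flooded after adding a constant.

For a connected graph $C$ with at most $N$ nodes and features in $\mathbb R^d$, and parameters $\theta=(\nu,w^1,\dots,w^{2N})$, define
$$f_v^0=\langle\nu,x_v\rangle,\qquad f_v^t=\Big\langle w^t,\big(f_v^{t-1},\ \deg v,\ \mathrm{sort}\{\!\{f_u^{t-1}:u\in\mathcal N_v\}\!\},\ 0,\dots,0\big)\Big\rangle,$$
where $w^t\in\mathbb R^{N+2}$. The *hash* of $C$ is $z_\theta(C)=\max_{v\in C}f_v^{2N}$. It is PL in the features. All nodes of $C$ can compute it in one register and $O(N)$ iterations.

**Lemma A.5.** *Given a $D$-parameter family of pairs of connected graphs of different types, almost every choice of $D+1$ hashes separates every pair in the family.*

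*Proof.* Fix one pair $C,C'$. We claim that for almost every $\theta$, two of their nodes have equal $f^t$ exactly when they have equal WL labels at round $t$. This holds for $t=0$, since almost every linear functional is injective on a given finite set. If it holds for $t-1$, then the vector paired with $w^t$ encodes the label at round $t$ injectively, and the same argument applies.

The graphs $C,C'$ share no color, so $z_\theta(C)\ne z_\theta(C')$ for almost every $\theta$. The exceptional set is semialgebraic and null, hence of codimension at least one. Now apply Lemma A.3. ∎

From now on, $z=(z_1,\dots,z_M)$ is a generic list of $M=2Nd+1$ hashes. It separates all connected graphs of different types. We fix $L\ge1$ such that, for every underlying graph, $z$ is $L$-Lipschitz in the features with respect to the $\ell_\infty$ norms.

### A.4 Folding and rounding

Let $\mathrm{clip}(t,r)=\max\{-r,\min\{t,r\}\}$, applied entrywise when $t$ is a vector. First consider scalar features $x_v\ge0$ on a component $C$. We repeatedly fold their range in half:
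$$y_v^1=x_v,\qquad R^j=\max_{u\in C}y_u^j,\qquad y_v^{j+1}=\min\{y_v^j,\;R^j-y_v^j\}.\tag{4}$$
Then $0\le y_v^j\le R^j$ and $R^{j+1}\le R^j/2$. A node attaining $R^j$ is sent to zero and stays there. In particular, $R^{N+1}=0$.

For a level $s\ge1$, put $\lambda_j=2^{s-j}R^s$ and define, for $j=s-1,\dots,1$,
$$e_v^s=y_v^s,\qquad e_v^j=\lambda_{j+1}+\mathrm{clip}\big(y_v^j-R^j/2,\ \lambda_{j+1}-e_v^{j+1}\big).\tag{5}$$
The *rounded feature* is $\hat x_v=x_v-e_v^1$. It is computed from $x_v,R^1,\dots,R^s$ by a ReLU network with $O(s)$ gates.

**Lemma A.6.** *We have $|x_v-\hat x_v|\le2^{s-1}R^s$, and $\hat x_v$ belongs to $\Lambda=\mathbb ZR^1+\dots+\mathbb ZR^s$.*

*Proof.* We omit $v$ and prove by downward induction that
$$0\le e^j\le y^j,\qquad0\le\lambda_j-e^j\le R^j-y^j,\qquad y^j-e^j\in\Lambda.\tag{6}$$
This is immediate for $j=s$. Assume it for $j+1$, and write $(y,e)=(y^{j+1},e^{j+1})$. Since
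$$|y^j-R^j/2|=R^j/2-y\ge R^{j+1}-y\ge\lambda_{j+1}-e\ge0,$$
the clip in (5) is saturated. Thus $(y^j,e^j)$ equals $(y,e)$ or $(R^j-y,\lambda_j-e)$.

In the first case, only the middle condition of (6) needs checking. Using $\lambda_{j+1}\le R^{j+1}$,
$$0\le\lambda_j-e=\lambda_{j+1}+(\lambda_{j+1}-e)\le2R^{j+1}-y\le R^j-y.$$
The second case follows, because (6) is invariant under $(y^j,e^j)\mapsto(R^j-y^j,\lambda_j-e^j)$. Taking $j=1$ proves the lemma. ∎

For features in $\Omega$, apply this construction to each coordinate $i\in[d]$. This gives numbers $y_v^{i,j}$ and $R^{i,j}$, and a rounded component $C^{[s]}$ with the same edges as $C$. Put $\tau_s=\max_iR^{i,s}$. The features of $C$ and $C^{[s]}$ differ by at most $2^{s-1}\tau_s$ in each coordinate.

Choose $i$ with $R^{i,s}=\tau_s$, and for each $j\le s$ choose a node $v_j\in C$ attaining $R^{i,j}$. Then $y_{v_j}^{i,j}\ge\tau_s$, and $y_{v_j}^{i,l}=0$ for $l>j$. Every vector $\psi$ with $\|\psi\|_\infty\le\tau_s$ therefore satisfies
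$$\mathrm{clip}\big(\psi,y_{v_j}^{i,j}\big)=\psi,\qquad\mathrm{clip}\big(\psi,y_{v_j}^{i,l}\big)=0\quad\text{for }l>j.\tag{7}$$
The nodes $v_j$ appear only in the analysis. The network never has to select them.

### A.5 Proof of Theorem 3.2

**The final states.** Let $s=\lceil\sqrt N\rceil$ and $p=ds+1\le M$. For a component $C$ and a node $v\in C$, put
$$R(C)=(R^{i,j})_{i\le d,\,j\le s},\qquad\psi(C)=\frac{z(C)-z(C^{[s]})}{2^sL},\qquad\phi_v=\Big(\mathrm{clip}\big(\psi(C),y_v^{i,j}\big)\Big)_{i\le d,\,j\le s}.$$
By Lemma A.6, $\|\psi(C)\|_\infty\le\tau_s$. With a generic matrix $\Theta$ having $p$ rows, the final state is
$$h_v=\Big(x_v,\ \ R(C),\ \ z_1(C^{[s]}),\dots,z_p(C^{[s]}),\ \ \Theta\phi_v\Big).\tag{8}$$

By Lemma A.6, the pairs $(C^{[s]},C'^{[s]})$ with $R(C)=R(C')$ lie in a $ds$-parameter family, with one linear space for each choice of underlying graphs and integer coefficients. By Lemma A.5, we may assume that $z_1,\dots,z_p$ separate all such pairs whose types differ.

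**There are no collisions.** Suppose $G,G'$ is a collision. Take an unbalanced component $C$, and choose $i$ and $v_1,\dots,v_s\in C$ as in (7). Let $v_j'$ be a partner of $v_j$ from Lemma A.1, and let $C_j$ be the component of $v_j'$.

Since $h_{v_j}=h_{v_j'}$, the two nodes have the same feature, and $R(C)=R(C_j)$. Consequently they have the same values $y^{i',l}$ for all $i'\le d$ and $l\le s$, and their components have the same $\tau_s$.

The third block of (8) shows that $C^{[s]}$ and $C_j^{[s]}$ have the same type, so $z(C^{[s]})=z(C_j^{[s]})$. But $C$ and $C_j$ have different types, so $z(C)\ne z(C_j)$. It follows that $\psi(C)\ne\psi(C_j)$.

Put $\delta_j=\phi_{v_j}-\phi_{v_j'}$. By (7), block $(i,j)$ of $\delta_j$ equals $\psi(C)-\psi(C_j)\ne0$, and its blocks $(i,l)$ with $l>j$ vanish. Hence $\delta_1,\dots,\delta_s$ are linearly independent. By the last block of (8), they all lie in $\ker\Theta$.

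It remains to count parameters. The first block of (8) shows that $G$ and $G'$ have the same multiset of features. After relabeling, they have a common feature matrix $X\in\Omega^n$ with $n\le N$. Once the two edge sets and the nodes $v_j,v_j'$ are fixed, $(\delta_1,\dots,\delta_s)$ is a PL function of $X$ that does not involve $\Theta$. All such tuples thus belong to one $Nd$-parameter family. Since
$$ps>ds^2\ge Nd,$$
this contradicts Corollary A.4.

**Implementation.** We keep $d+ds+2p$ registers for (8), and $2ds$ work registers, for a total of $5ds+d+2$.

First compute $R(C)$ by $s$ successive floodings, treating the $d$ coordinates in parallel. From then on, any update can evaluate $y_v^{i,j}$ and $\hat x_v$ using (4) and (5).

Next split the $M$ hashes into at most $2s+1$ batches of size at most $ds$. For each batch, compute its hashes on $C$ and on $C^{[s]}$ in the work registers. Save those that appear in (8), and add the contribution of the batch to $\Theta\phi_v$. The long vector $\phi_v$ is never stored.

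This takes $O(sN)$ iterations and at most $2ds+1$ aggregated coordinates. Each update is a polynomially long sequence of affine, minimum and maximum operations on $O(ds)$ live variables. It is therefore a ReLU MLP of polynomial size and width $O(ds)$. The readout from Appendix A.3 completes the sorting MPNN.

**FSW aggregation.** On a multiset of size $n$, an FSW coordinate with frequency $\xi$ gives the $j$-th smallest projection the weight
$$\omega_{n,j}(\xi)=2(1+\xi)\int_{(j-1)/n}^{j/n}\cos(2\pi\xi t)\,dt.$$
For fixed $n$, these analytic functions of $\xi$ are linearly independent, because the functions $\sin(2\pi\xi j/n)$, $j\in[n]$, are. For generic $\xi_1,\dots,\xi_N$, the matrices $(\omega_{n,j}(\xi_l))_{j,l\le n}$ are thus invertible for all $n\le N$. Every sort aggregator is therefore a combination of $N$ FSW coordinates, with coefficients $c_l(n)$ that depend on the degree.

The FSW embedding outputs the degree $n$. For bounded $q$ and a large constant $K$,
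$$c_l(n)\,q=\sum_{k=0}^N\mathrm{clip}\big(c_l(k)\,q,\ K\cdot\mathrm{ReLU}(1-|n-k|)\big),$$
so a ReLU update can apply these coefficients. One iteration of the sorting MPNN is then simulated by $N$ FSW iterations, with one extra register for each aggregator. ∎

### A.6 Width independent of the number of nodes

**Proof of Theorem 3.4.** We use all rounding levels at once. For a connected graph $G$, put $\zeta^0=0$, and for $1\le s\le N$ put
$$\zeta^s=z(G^{[s+1]}),\qquad\psi^s=\eta\,(\zeta^s-\zeta^{s-1}).$$
The features of $G^{[s+1]}$ and $G^{[s]}$ differ by at most $2^s\tau_{s+1}+2^{s-1}\tau_s\le2^s\tau_s$. Also, $\zeta^1$ is bounded and $\tau_1\ge1$. We can therefore fix $\eta>0$ such that $\|\psi^s\|_\infty\le\tau_s$ for all $G$ and $s$. Since $G^{[N+1]}=G$, we have $\sum_s\psi^s=\eta z(G)$. Define
$$\phi_v=\big(\mathrm{clip}(\psi^s,y_v^{i,j})\big)_{i\le d,\ j\le s\le N},\qquad h_v=(x_v,\Theta\phi_v),$$
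where $\Theta$ is generic with $3d+1$ rows.

Suppose connected graphs $G,G'$ form a collision. They have the same multiset of features, and hence the same numbers $R^{i,j}$. Their types differ by Lemma A.1, so there is a largest $s$ with $\psi^s(G)\ne\psi^s(G')$.

Choose $v_1,\dots,v_s\in G$ as in (7), and nodes $v_j'\in G'$ with $h_{v_j'}=h_{v_j}$. The vectors $\delta_j=\phi_{v_j}-\phi_{v_j'}$ lie in $\ker\Theta$. Their blocks at level $s$ show, as before, that they are linearly independent.

Their blocks at levels above $s$ vanish. By Lemma A.6, the remaining blocks are PL functions of the numbers $R^{i,j}$ with $j\le s+1$ and the features $x_{v_1},\dots,x_{v_s}$, once the underlying graphs and integer coefficients are fixed. The tuple thus lies in a family with
$$d(s+1)+ds\le3ds<(3d+1)s$$
parameters. Corollary A.4, applied for each $s$, rules this out.

Six work registers suffice to compute $h_v$:

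- Two recompute any pair $y_v^{i,j},R^{i,j}$ from $x_v$, by $j$ floodings.
- Two hold $\lambda_j$ and $e_v^j$ during the recursion (5).
- One accumulates $\langle\nu,\hat x_v\rangle$ coordinate by coordinate, and then runs a hash.
- One saves a hash value, and then the resulting entry of $\psi^s$.

For each entry of each $\psi^s$, we loop over $(i,j)$ and add the corresponding term to $\Theta\phi_v$. The number of iterations is polynomial, and the width is $d+(3d+1)+6$. ∎

**Proof of Proposition 3.5.** Let $\mu(x)$ list the monomials in $x\in\mathbb R^d$ of degree less than $N$. By interpolation, its values at any $N$ or fewer distinct points are linearly independent. With a generic $\Theta$ having $d+1$ rows, put
$$h_v=\Big(x_v,\ \Theta\big(\mu(x_v)\otimes z(C_v)\big)\Big).$$
Computing the hashes one at a time takes one work register, so the width is $2d+2$.

In a collision, the two graphs have the same multiset of features. Let $k\le N$ be the number of distinct features on unbalanced nodes. Choose an unbalanced node $v_j$ with each of these features, and a partner $v_j'$ from Lemma A.1. The $k$ vectors
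$$\mu(x_{v_j})\otimes\big(z(C_{v_j})-z(C_{v_j'})\big)$$
are linearly independent and lie in $\ker\Theta$. All components involved are unbalanced, so these vectors depend on only $kd$ real parameters. Since $(d+1)k>kd$, this contradicts Corollary A.4. ∎

## References

[1] Y. Sverdlov. *Improving fine-grained expressivity of graph neural networks.* PhD thesis, Technion, 2026. arXiv:2611.20020.

[2] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. *LoG*, 2025. arXiv:2410.09118.

[3] T. Amir, S. J. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

[4] T. Amir, N. Dym. Fourier Sliced-Wasserstein embedding for multisets and measures. *ICLR*, 2025.

[5] N. Dym, S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 2025.

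[6] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

[7] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[8] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

[9] A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

[10] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

[11] D. Kojelis, C. Lutz. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

[12] E. Wagstaff et al. On the limitations of representing functions on sets. *ICML*, 2019.

[13] G. Corso et al. Principal neighbourhood aggregation for graph nets. *NeurIPS*, 2020.

[14] C. K. Joshi et al. On the expressive power of geometric graph neural networks. *ICML*, 2023.

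[15] A. Loukas. How hard is to distinguish graphs with graph neural networks? *NeurIPS*, 2020.

[16] R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. Preprint, 2022.

[17] T. Sauer, J. A. Yorke, M. Casdagli. Embedology. *Journal of Statistical Physics*, 1991.

[18] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 1957.

[19] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[20] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. Preprint, 2017.

[21] C.-Y. Chuang, S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

[22] W. Hurewicz, H. Wallman. *Dimension Theory.* Princeton University Press, 1941.

[23] J. Matoušek. *Using the Borsuk–Ulam Theorem.* Springer, 2003.
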